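# A NON-GAUSSIAN LOCAL LIMIT OF THE SHORTT PROCESS

Claude

*Autonomous unpublished manuscript*

The shortt process is the standardized length of the shortest interval containing a fraction $t$ of a sample. For a smooth, strictly unimodal density it converges to a Brownian bridge. We find its weak limit in a window of width $a_n\to0$ around an interior level, assuming that $na_n/(\log n)^2\to\infty$. If $n^{1/3}a_n\to\infty$, the limit is Brownian motion. If $n^{1/3}a_n\to0$, it is a process $\Lambda$ that depends on neither the density nor the level. This process has the covariance of a Brownian motion with variance parameter $\sigma^2\le1/2$, but it is neither Gaussian nor a semimartingale, and $P(\Lambda(1)>y)$ has exact order $y^{-4}e^{-y^2}$. The limit at the critical width is also identified. It follows that, within this range of widths, the shortt process loses at least half of its quadratic variation when the mesh passes below $n^{-1/3}$.

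*Key words:* Bessel process, infimal convolution, length of shortt, local quantile process, quadratic variation, Wiener chaos.

*AMS Subject Classification:* Primary 62G30, 60F17; secondary 62G20, 60G18.

## 1. Introduction and the Main Results

Take a sample $X_1,\dots,X_n$ from a distribution function $F$ with density $f$. For $0<t<1$, a shortt is a shortest closed interval of mass at least $t$. Write $U(t)$ for its length under $F$ and $U_n(t)$ for its length under the empirical distribution. The shortt process is
$$\delta_n(t)=\sqrt n\,\frac{U_n(t)-U(t)}{U'(t)}.$$

Grübel [9] showed that $\delta_n$ converges weakly to a Brownian bridge. Einmahl and Mason [8] extended this to generalized quantile processes, for which Polonik [14] obtained Bahadur–Kiefer bounds. The location of a shortt converges only at rate $n^{-1/3}$; see Kim and Pollard [12] and, for level sets, Berthet and Einmahl [3]. Einmahl and Geilen [7] approximated $\delta_n$ by a Kiefer process with almost sure error $O(n^{-1/6}(\log n)^{2/3})$. They deduced that $\delta_n$ has the Brownian oscillation modulus at bandwidths of larger order than $(\log n/n)^{1/3}$.

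This note asks what $\delta_n$ looks like in smaller windows. For a sequence $a_n>0$ put
$$\Delta_{n,t}(s)=\frac{\delta_n(t+a_ns)-\delta_n(t)}{\sqrt{a_n}} .$$
For the classical quantile process the analogous quantity is asymptotically Brownian whenever $a_n\to0$ and $na_n\to\infty$. We show that this fails for the shortt process, and we determine the limit.

Throughout, $f$ is continuous on $\mathbb R$, strictly increasing on $(x_-,x_0]$, strictly decreasing on $[x_0,x_+)$ and zero elsewhere, where $-\infty\le x_-<x_0<x_+\le\infty$. The shortt of $F$ is then a unique interval $[\ell_t,r_t]$. We fix $\eta\in(0,1/2)$ and assume that $f'$ is continuous and non-zero on an open set containing $\ell_t$ and $r_t$ for all $t\in[\eta,1-\eta]$. The assumptions of [7] imply these. Set
$$b_1=\frac{f'(\ell_t)}{f(\ell_t)^2},\qquad b_2=-\frac{f'(r_t)}{f(r_t)^2},\qquad b=\frac{b_1b_2}{b_1+b_2}.$$

Let $R(y)$ and $R(-y)$, $y\ge0$, be independent three-dimensional Bessel processes started at $0$. Let $B$ be an independent two-sided standard Brownian motion. Define
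$$\Lambda(s)=\frac1{\sqrt2}\min_{y\in\mathbb R}\{R(y)+R(y+s)+B(y+s)-B(y)\},\qquad s\in\mathbb R. \tag{1}$$
Almost surely $R(y)\ge|y|^{1/4}$ for large $|y|$, whereas $\sup_{|s|\le K}|B(y+s)-B(y)|=O(\sqrt{\log|y|})$. So the minimizers are bounded for $|s|\le K$, $\Lambda$ is continuous, and $\Lambda(0)=0$.

With independent two-sided standard Brownian motions $W_1,W_2$, define also
$$M_t(x)=\min_{z-y=x}\{W_2(z)-W_1(y)+\tfrac12b_1y^2+\tfrac12b_2z^2\}. \tag{2}$$
Put $\Lambda_{t,0}=\Lambda$, let $\Lambda_{t,\infty}$ be a two-sided standard Brownian motion, and for $0<c<\infty$ put
$$\Lambda_{t,c}(s)=c^{-1/2}\{M_t(cs)-M_t(0)\}-\tfrac12\,b\,c^{3/2}s^2 .$$
The arrow $\Rightarrow$ denotes weak convergence, uniformly on compact sets in the case of processes.

**Theorem 1.1.** *Under the above assumptions, let*
$$a_n\to0,\qquad na_n/(\log n)^2\to\infty,\qquad n^{1/3}a_n\to c\in[0,\infty]. \tag{3}$$
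*If $t_n\to t\in[\eta,1-\eta]$, then $\Delta_{n,t_n}\Rightarrow\Lambda_{t,c}$. For finitely many sequences $t_n$ with distinct limits, the convergence is joint and the limit processes are independent.*

**Theorem 1.2.** *The process $\Lambda$ has the following properties.*

(i) *It is self-similar of index $1/2$ and has stationary increments, and $\Lambda(1)$ is symmetric.*

(ii) *There are constants $0<C_1<C_2<\infty$ such that*
$$C_1y^{-4}e^{-y^2}\le P(\Lambda(1)>y)\le C_2y^{-4}e^{-y^2},\qquad y\ge2 .$$
*In particular $\Lambda$ is not Gaussian.*

(iii) *$E\Lambda(s)\Lambda(s')=\sigma^2\min(s,s')$ for $s,s'\ge0$, where $0<\sigma^2\le1/2$.*

(iv) *$\Lambda$ is not a semimartingale on $[0,1]$, in any filtration.*

**Remark 1.** Over a window much wider than $n^{-1/3}$, the endpoints of the sample shortt follow $\ell_t$ and $r_t$. Over a much narrower window, the data decide at which end the interval grows. The length then behaves like the infimal convolution of two independent Brownian motions, and (1) is this convolution seen from its minimizer.

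**Remark 2.** The factor $(\log n)^2$ in (3) comes only from the strong approximation of order statistics. We do not treat narrower windows. We do not know the value of $\sigma^2$, or whether the upper bound in (iii) is strict.

Section 2 contains two applications. Theorems 1.1 and 1.2 are proved in Sections 3 and 4.

## 2. Applications

The first application concerns the variations of $\delta_n$. Put $\tau_k=\eta+ka_n$, and let the sums below run over $0\le k<\lfloor(1-2\eta)/a_n\rfloor$.

**Theorem 2.1.** *Assume (3), and let $\phi$ be continuous and of polynomial growth. Then*
$$a_n\sum_k\phi\Big(\frac{\delta_n(\tau_{k+1})-\delta_n(\tau_k)}{\sqrt{a_n}}\Big)\xrightarrow{P}\int_\eta^{1-\eta}E\phi(\Lambda_{t,c}(1))\,dt .$$
*In particular,*
$$\sum_k(\delta_n(\tau_{k+1})-\delta_n(\tau_k))^2\xrightarrow{P}\begin{cases}1-2\eta,&c=\infty,\\ \sigma^2(1-2\eta),&c=0.\end{cases}$$

*Proof.* Let $\phi$ first be bounded, and let $t_n$ be the last grid point not exceeding $t$. The left-hand side equals $\int_\eta^{1-\eta}\phi(\Delta_{n,t_n}(1))\,dt+O(a_n)$. Apply Theorem 1.1 to one level and to two distinct levels. By dominated convergence, the mean of this integral tends to the stated limit and its variance tends to $0$.

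By Lemma 3.2 and Proposition 3.1 below, $a_n\sum_k|\Delta_{n,\tau_k}(1)|^p=O_P(1)$ for every $p\ge1$. The same results and Fatou's lemma give $\sup_tE|\Lambda_{t,c}(1)|^p<\infty$. The general case follows by truncation. $\square$

For a Brownian bridge the last limit is $1-2\eta$ at every mesh $a_n\to0$.

The second application is to the estimation of $U'(t)$, which is needed to studentize $U_n(t)$. Consider
$$\widehat U_n'(t)=\frac{U_n(t+a_n)-U_n(t-a_n)}{2a_n}.$$
Its analogue for ordinary quantiles is asymptotically normal (Bloch and Gastwirth [4]), with variance $1$ in the normalization below. For the shortt the variance of the limit law is at most half as large.

**Theorem 2.2.** *Assume (3) with $c=0$, and let $t\in[\eta,1-\eta]$. Then*
$$\sqrt{2na_n}\,\big(\widehat U_n'(t)/U'(t)-1\big)\Rightarrow\Lambda(1).$$

*Proof.* The function $U$ is $C^2$ near $t$ (see Section 3), $\delta_n(t\pm a_n)=O_P(1)$, and $na_n^3\to0$. Hence the left-hand side is $(\Delta_{n,t}(1)-\Delta_{n,t}(-1))/\sqrt2+o_P(1)$. Now use Theorems 1.1 and 1.2(i). $\square$

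## 3. Proof of Theorem 1.1

We use three known results.

(a) (Csörgő and Révész [5].) Uniform order statistics $\xi_{i:n}$ and a Brownian bridge $\beta=\beta_n$ can be constructed so that
$$\max_i|\sqrt n(\xi_{i:n}-i/n)-\beta(i/n)|=O_P(n^{-1/2}\log n).$$

(b) Let $\tau$ be the minimizer of a Brownian motion $S$ on a compact interval. Then $\tau$ has a density, and given $\tau$ the paths $S(\tau\pm\cdot)-S(\tau)$ are independent Brownian meanders (Denisov [6]). The law of a meander is absolutely continuous with respect to that of the three-dimensional Bessel process on the same time interval (Imhof [10]).

(c) (Gaussian concentration; see Ledoux [13].) Let $\zeta$ be a continuous centred Gaussian process on a compact interval, with variances at most $v$, and let $\rho$ be a continuous function. Then $m=\min(\rho+\zeta)$ satisfies $P(|m-Em|>x)\le2e^{-x^2/2v}$.

The scaling $\theta_\varepsilon(R,B)=\varepsilon^{-1/2}(R(\varepsilon\cdot),B(\varepsilon\cdot))$ preserves the law of $(R,B)$. The pair is a function of a multidimensional Brownian motion, whose covariances with its rescaled version vanish as $\varepsilon\downarrow0$. Hence the scaling is mixing: for integrable $L$ and bounded $H$,
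$$E[L\cdot(H\circ\theta_\varepsilon)]\to EL\cdot EH. \tag{4}$$

For two functions $V_1,V_2$ we always write $S=(V_2-V_1)/\sqrt2$ and $T=(V_2+V_1)/\sqrt2$. Then
$$V_2(z)-V_1(y)=2^{-1/2}\{S(z)+S(y)+T(z)-T(y)\}. \tag{5}$$

The first lemma rests on the familiar idea of magnifying a Brownian path at its minimum; cf. Asmussen, Glynn and Pitman [1].

**Lemma 3.1.** *Let $V_1,V_2$ be continuous processes on a compact interval $I$. Suppose that the joint law of their increments is absolutely continuous with respect to that for two independent standard Brownian motions. Put*
$$M^I(x)=\min\{V_2(z)-V_1(y):y,z\in I,\ z-y=x\}.$$
*Then $\varepsilon^{-1/2}(M^I(\varepsilon\cdot)-M^I(0))\Rightarrow\Lambda$ as $\varepsilon\downarrow0$.*

*Proof.* Under Wiener measure, $S$ and $T$ are independent standard Brownian motions. Let $\tau$ minimize $S$. Let $P_0$ be a law under which $\tau$ is uniform on $I$ and independent of $(R,B)$. By (b), we may realize
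$$(\tau,\ S(\tau+\cdot)-S(\tau),\ T(\tau+\cdot)-T(\tau))$$
as $(\tau,R,B)$, with the paths restricted to $I-\tau$, under a law $L\,dP_0$.

By (5), the process in the lemma is (1) evaluated at $\theta_\varepsilon(R,B)$, with $y$ and $y+s$ confined to $(I-\tau)/\varepsilon$. Under $P_0$ the law of $\theta_\varepsilon(R,B)$ does not depend on $\varepsilon$, and the minimizers in (1) are bounded for $|s|\le K$. So the constraint matters only on an event whose probability tends to $0$, under $P_0$ and hence under $L\,dP_0$. Now apply (4) to $E_0[L\mid R,B]$. $\square$

We turn to the sample. Put $Q=F^{-1}$, $q=Q'$, $u_t=F(\ell_t)$ and $v_t=F(r_t)=u_t+t$. The function $u\mapsto Q(u+t)-Q(u)$ decreases strictly up to $u_t$ and increases strictly afterwards. We have
$$q(u_t)=q(v_t)=U'(t),\qquad q'(u_t)=-b_1U'(t),\qquad q'(v_t)=b_2U'(t).$$
By the implicit function theorem, $u_t$ and $v_t$ are $C^1$, with $v_t'=b_1/(b_1+b_2)$ and $u_t'=v_t'-1$. Hence $U''=bU'$ is continuous.

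The assumptions remain true for a slightly smaller $\eta$. All estimates below are uniform for $t$ in a neighbourhood of $[\eta,1-\eta]$, and $C,\kappa$ denote positive constants that may change from line to line.

Choose $d>0$ so small that the windows $[u_t-2d,u_t+2d]$ and $[v_t-2d,v_t+2d]$ leave three gaps of length at least $d$ in $[0,1]$. Require also that $q'$ be continuous on them, with $-C\le q'\le-\kappa$ on the first and $\kappa\le q'\le C$ on the second. Take $X_{i:n}=Q(\xi_{i:n})$ as in (a), put $Y=q\beta$, and define
$$Z_n(t)=\min_{|u-u_t|\le d}\big\{\sqrt n\,[Q(u+t)-Q(u)-U(t)]+Y(u+t)-Y(u)\big\}.$$

**Lemma 3.2.** *Assume (3). For each $K$, uniformly in $t$ and $|s|\le K$,*
$$\Delta_{n,t}(s)=\frac{Z_n(t+a_ns)-Z_n(t)}{U'(t)\sqrt{a_n}}+o_P(1).$$

*Proof.* With $k=\lceil nt\rceil$ we have $U_n(t)=\min_i(X_{i+k-1:n}-X_{i:n})$. By (a), $\max_i|\xi_{i:n}-i/n|=o_P(1)$, and the choice $i=\lceil nu_t\rceil$ gives $U_n(t)\le U(t)+o_P(1)$.

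The map $(u,v)\mapsto Q(v)-Q(u)$ is continuous from $\{0\le u<v\le1\}$ to $(0,\infty]$. On the line $v-u=t$ its only minimizer is $(u_t,v_t)$. By compactness, every minimizing $i$ satisfies $i/n-u_t=o_P(1)$, uniformly in $t$.

Within the windows, (a) and Taylor's formula give
$$X_{i:n}=Q(i/n)+n^{-1/2}Y(i/n)+O_P(n^{-1}\log n).$$
Moving an argument by $O(1/n)$ changes $Q$ by $O(1/n)$ and $Y$ by $O_P(\sqrt{\log n/n})$. Thus, uniformly in $t$,
$$\sqrt n(U_n(t)-U(t))=Z_n(t)+O_P(n^{-1/2}\log n).$$
Finally, $\sup|Z_n|=O_P(1)$ and $1/U'$ is Lipschitz. So the error in the lemma is $O_P((na_n)^{-1/2}\log n+\sqrt{a_n})$. $\square$

Next we view $Z_n$ on the scale $\nu=n^{-1/3}$. Fix $t$, and write $q_0=U'(t)$, $\chi=(\beta(u_t),\beta(v_t))$ and $\beta^*(t)=\beta(v_t)-\beta(u_t)$. For $|y|\le2d/\nu$ put
$$w_1(y)=\frac{\beta(u_t+\nu y)-\beta(u_t)}{\sqrt\nu},$$
$$g_1(y)=\frac{Q(u_t+\nu y)-Q(u_t)-q_0\nu y}{q_0\nu^2}+\frac{q(u_t+\nu y)-q_0}{q_0\sqrt\nu}\,\beta(u_t).$$
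Define $w_2,g_2$ in the same way with $v_t$ in place of $u_t$, and let $V_j=w_j+g_j$. The choice of $d$ gives
$$|g_j'(y)|\le C(|y|+|\chi|),\qquad \min(-g_1(y),\,g_2(y))\ge\kappa y^2-C|\chi||y|. \tag{6}$$
Further, let
$$M_n(x)=\min_{|y|\le d/\nu}\{V_2(y+x/2)-V_1(y-x/2)\},\qquad p_n(x)=\frac{U(t+\nu x)-U(t)-q_0\nu x}{q_0\nu^2},$$
$$\Theta=1+|\chi|+\sum_{j=1,2}\sup_y\frac{|w_j(y)|}{1+|y|}.$$
Note that $|p_n(x)|\le Cx^2$. Writing $\beta(u)=W(u)-uW(1)$ and using Brownian scaling, we see that each moment of $\Theta$ is bounded uniformly in $n$ and $t$.

**Lemma 3.3.** *For each $K$, all large $n$ and $|x|\le K$, the minimizers defining $M_n(x)$ satisfy $|y|\le C\Theta$. Moreover $|M_n(x)|\le C\Theta^2$, and*
$$\Big|\frac{Z_n(t+\nu x)}{q_0\sqrt\nu}-\frac{\beta^*(t)}{\sqrt\nu}-M_n(x)+p_n(x)\Big|\le C\nu\Theta^3. \tag{7}$$

*Proof.* Put $e_1(y)=(q(u_t+\nu y)/q_0-1)w_1(y)$, and define $e_2$ likewise. Then $|e_j(y)|\le C\nu|y||w_j(y)|\le C|w_j(y)|$. Since $\sqrt n=\nu^{-3/2}$, substitution gives
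$$\frac{Z_n(t+\nu x)}{q_0\sqrt\nu}-\frac{\beta^*(t)}{\sqrt\nu}+p_n(x)=\min_y\{(V_2+e_2)(y+x/2)-(V_1+e_1)(y-x/2)\}.$$
Here $y$ runs over an interval containing $\{|y|\le d/(2\nu)\}$, and the arguments stay in the windows.

By (6), the function being minimized, with or without the $e_j$, is at least $\kappa y^2-C\Theta(1+|y|)$. At $y=0$ it is at most $C\Theta$. So in both problems the minimizers satisfy $|y|\le C\Theta$, and the minima are at most $C\Theta^2$ in absolute value.

If $C\Theta\le d/(2\nu)$, all these minimizers belong to both domains. At such points the terms $e_j$ are at most $C\nu\Theta^3$ in absolute value, which gives (7). Otherwise $\Theta^2\le C\nu\Theta^3$, and (7) follows from the bounds on the two minima. $\square$

The next bound is the source of uniform integrability in Theorem 2.1. Its proof compares two levels placed symmetrically about a third, on which we condition.

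**Proposition 3.1.** *For each $p\ge1$, all large $n$ and all sufficiently small $a\ge1/n$,*
$$\|Z_n(t+a/2)-Z_n(t-a/2)\|_p\le C_p\sqrt a .$$

*Proof.* Lemma 3.3 at $x=0$ gives $\|Z_n(t)-U'(t)\beta^*(t)\|_p\le C_p\sqrt\nu$. The intervals $[u_t,v_t]$ are nested and have length $t$, so $\beta^*$ is a Brownian bridge. This settles the case $a\ge\nu$. For $1/n\le a\le\nu$, by (7) and $\nu^{3/2}\le\sqrt a$, it suffices to prove
$$\|M_n(x)-M_n(-x)\|_p\le C_p\sqrt x,\qquad 0<x\le1. \tag{8}$$

Let $\mathcal G$ be generated by $w_2-w_1$ and $\chi$. Then $S=(V_2-V_1)/\sqrt2$ is $\mathcal G$-measurable. The Gaussian pair $(w_1,w_2)$ is exchangeable, so $w_1+w_2$ is independent of $w_2-w_1$.

Put $\chi^\perp=\chi-E[\chi\mid w_2-w_1]$. Its covariance matrix dominates the conditional covariance matrix of $\chi$ given $(w_1,w_2)$. Because of the three gaps, the latter is uniformly positive definite. An increment of $w_1+w_2$ over an interval of length $x$ has covariance at most $Cx$ with each coordinate of $\chi$. Gaussian regression and (6) therefore show that $\bar T=E[T\mid\mathcal G]$ satisfies
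$$|\bar T(y+x/2)-\bar T(y-x/2)|\le Cx(|y|+\Theta'),\qquad \Theta'=\Theta+|\chi^\perp|. \tag{9}$$

Define
$$\rho(y)=\frac{S(y+x/2)+S(y-x/2)}{\sqrt2},\qquad \zeta(y)=\frac{(T-\bar T)(y+x/2)-(T-\bar T)(y-x/2)}{\sqrt2}.$$
By (5), the functions minimized in $M_n(\pm x)$ differ from $\rho\pm\zeta$ by at most the right-hand side of (9). As in Lemma 3.3, the minimizers of $\rho\pm\zeta$ on $|y|\le d/\nu$ satisfy $|y|\le C\Theta'$. Hence
$$|M_n(\pm x)-\min(\rho\pm\zeta)|\le Cx\Theta'.$$

The process $\zeta$ is centred Gaussian, independent of $\mathcal G$, and has variances at most $x/2$. Thus $\min(\rho+\zeta)$ and $\min(\rho-\zeta)$ have the same conditional mean given $\mathcal G$. By (c), each is within $C_p\sqrt x$ of this mean in $L^p$. This proves (8). $\square$

*Proof of Theorem 1.1.* We apply the above at the level $t_n$, and put $\varepsilon_n=a_n/\nu$.

Suppose first that $c<\infty$. By Lemma 3.2 and (7), and since $\nu/\sqrt{\varepsilon_n}=(na_n)^{-1/2}\to0$,
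$$\Delta_{n,t_n}(s)=\varepsilon_n^{-1/2}\{M_n(\varepsilon_ns)-M_n(0)-p_n(\varepsilon_ns)\}+o_P(1), \tag{10}$$
uniformly on compact sets.

Condition on $\chi$. Then $\beta$ consists of independent Brownian bridges whose lengths are bounded below. The restriction of $(w_1,w_2)$ to $[-K,K]$ involves only pieces of length $K\nu\to0$ at the ends of these bridges. Its conditional density with respect to Wiener measure therefore tends to $1$ in probability.

The functions $g_j$ are determined by $\chi$, and $g_1'(y)\to-b_1y$ and $g_2'(y)\to b_2y$ in probability, uniformly on $[-K,K]$. By the Cameron–Martin formula, the law of $(V_1,V_2)$ on $[-K,K]$ converges in total variation to that of
$$\big(W_1(y)-\tfrac12b_1y^2,\ W_2(y)+\tfrac12b_2y^2\big). \tag{11}$$
The minimizers are $O_P(1)$ by Lemma 3.3, and the same holds for those in (2). Letting $K\to\infty$, we conclude that $M_n$ converges to $M_t$ in total variation on each compact interval.

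For several distinct levels, all the points $u_t,v_t$ are distinct. Conditioning on the values of $\beta$ at all the corresponding points gives joint convergence in total variation, with independent limits.

If $c>0$, the theorem now follows from (10), because $p_n(x)\to bx^2/2$ locally uniformly.

If $c=0$, the term $\varepsilon_n^{-1/2}p_n(\varepsilon_ns)$ vanishes in the limit. Convergence in total variation allows us to replace $M_n$ by $M_t$ in (10). Lemma 3.1 applies to the pair (11) on every compact interval $I$, and $M_t=M^I$ on $[-1,1]$ with probability tending to $1$ as $I\uparrow\mathbb R$. So the limit is $\Lambda$.

Finally let $c=\infty$. Lemma 3.3 gives
$$|Z_n(t'+\nu x)-U'(t')\beta^*(t')|\le C\sqrt\nu\,\Theta^3,\qquad |x|\le1,$$
with $\Theta$ evaluated at the level $t'$. Let $t'$ run over the $O(\varepsilon_n)$ points of $t_n+\nu\mathbb Z$ within distance $Ka_n$ of $t_n$. Since $E\Theta^{12}\le C$, the maximum of the right-hand side is $O_P(\sqrt\nu\,\varepsilon_n^{1/4})=o_P(\sqrt{a_n})$. By Lemma 3.2 and the Lipschitz continuity of $U'$,
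$$\Delta_{n,t_n}(s)=a_n^{-1/2}\{\beta^*(t')-\beta^*(t_n)\}+o_P(1),$$
where $t'$ is the grid point nearest to $t_n+a_ns$. As $\beta^*$ is a Brownian bridge and $\nu=o(a_n)$, this converges to Brownian motion, independently at distinct levels. $\square$

## 4. Proof of Theorem 1.2

We use a periodic model that is exactly stationary. Let $\zeta_1,\zeta_2,\dots$ be independent standard complex normal variables, with $E|\zeta_j|^2=1$, and put $\zeta_{-j}=\bar\zeta_j$. The series
$$\sum_{j\ne0}\frac{\zeta_j}{2\pi|j|}\,e^{2\pi ijy} \tag{12}$$
defines a stationary process, namely a periodically extended Brownian bridge minus its average. Let $V_1,V_2$ be independent copies of (12). Then $S,T$ are also independent copies of (12). The process
$$M^\circ(x)=\min_y\{V_2(y+x/2)-V_1(y-x/2)\}$$
is stationary, and
$$\varepsilon^{-1/2}(M^\circ(\varepsilon\cdot)-M^\circ(0))\Rightarrow\Lambda. \tag{13}$$

To verify (13), divide the circle into four equal arcs and condition on the one containing the unique minimizer of $S$. Let $I$ be the concentric arc of length $1/2$. The conditional law of the increments on $I$ satisfies the hypothesis of Lemma 3.1. By continuity, almost surely $M^\circ(x)=M^I(x)$ for all small $|x|$. This gives (13).

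*Proof of (i).* Self-similarity is clear from (1), and stationarity of the increments follows from (13). Replacing $B$ by $-B$ in (1) turns $\Lambda(s)$ into $\Lambda(-s)$. Hence
$$\Lambda(1)\overset d=\Lambda(0)-\Lambda(-1)=-\Lambda(-1)\overset d=-\Lambda(1).\qquad\square$$

*Proof of (ii).* By symmetry it suffices to show that $\pi(z)=P(\sqrt2\,\Lambda(1)<-z)$ has exact order $z^{-4}e^{-z^2/2}$ for $z\ge2$. Taking $y=0$ in (1) gives
$$\pi(z)\ge P(R(1)\le1/z)\,P(B(1)<-z-1/z)\ge\kappa z^{-4}e^{-z^2/2}.$$

For the upper bound let $m=\lceil z^2\rceil$, $h=1/m$ and $I_k=[kh,(k+1)h]$. Put
$$\rho_k=\min_{I_k}R+\min_{I_{k+m}}R,\qquad G_k=B(kh+1)-B((k+1)h),$$
and let $o_k$ be the sum of the oscillations of $B$ on $I_k$ and $I_{k+m}$. The variables $\rho_k,G_k,o_k$ are independent, and $G_k$ is normal with variance $1-h$. If the expression in braces in (1), with $s=1$, is below $-z$ somewhere on $I_k$, then $-G_k>z+\rho_k-o_k$.

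Write $\lambda=z/(1-h)$. For every real $w$,
$$P(-G_k>z+w)\le z^{-1}e^{-z^2/2}e^{-\lambda w}.$$
This follows by integrating the bound $\varphi(z'+u)\le\varphi(z')e^{-z'u}$ for the standard normal density, with $z'=z/\sqrt{1-h}$. Since $\lambda^2h$ is bounded, $Ee^{\lambda o_k}\le C$. Therefore
$$\pi(z)\le Cz^{-1}e^{-z^2/2}\sum_{k\in\mathbb Z}Ee^{-\lambda\rho_k}. \tag{14}$$

For a three-dimensional Brownian motion $\mathbf W$ with any starting point,
$$E\exp\big(-\lambda\min_{I_j}|\mathbf W|\big)\le C(1+j)^{-3/2},\qquad j\ge0. \tag{15}$$
Indeed, the minimum is at least $|\mathbf W(jh)|$ minus the oscillation of $\mathbf W$ on $I_j$, and these two variables are independent. For $j\ge1$ the density of $\mathbf W(jh)$ is at most $(jh)^{-3/2}$, so $Ee^{-\lambda|\mathbf W(jh)|}\le C\lambda^{-3}(jh)^{-3/2}\le Cj^{-3/2}$.

For $k\ge0$, (15) and the Markov property at time $(k+1)h$ give
$$Ee^{-\lambda\rho_k}\le C(1+k)^{-3/2}m^{-3/2}.$$
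The range $k<-m$ is symmetric to this one. For $-m\le k<0$ the two intervals lie on opposite sides of $0$, so
$$Ee^{-\lambda\rho_k}\le C|k|^{-3/2}(1+k+m)^{-3/2}.$$
The sum in (14) is thus at most $Cm^{-3/2}\le Cz^{-3}$. $\square$

*Proof of (iii).* By (ii), $\sigma^2=E\Lambda(1)^2$ is positive and finite. The covariance formula then follows from (i). It remains to prove $\sigma^2\le1/2$.

We read squared chaos coefficients as a measure on collections of frequencies. This device is borrowed from the theory of noise sensitivity; cf. Benjamini, Kalai and Schramm [2].

Represent $S$ by (12), and let $\Phi=\min S$. For a finite multiset $\omega=\{\omega_1,\dots,\omega_k\}$ of non-zero integers, let $H_\omega$ be the Wick product of $\zeta_{\omega_1},\dots,\zeta_{\omega_k}$, normalized in $L^2$. These products of complex Hermite polynomials form an orthonormal basis (see Janson [11]). Put $\mu(\omega)=|E\,\Phi\bar H_\omega|^2$. We need three facts about $\mu$.

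First, translating $S$ by $y$ leaves $\Phi$ unchanged and multiplies $H_\omega$ by $\exp(2\pi iy\sum_l\omega_l)$. Hence
$$\mu(\omega)=0\quad\text{unless}\quad\sum_l\omega_l=0. \tag{16}$$

Second, $\Phi$ is Lipschitz in each $\zeta_j$. Its Wirtinger derivative is almost surely $e^{2\pi ij\tau}/(2\pi|j|)$, where $\tau$ is the minimizer of $S$. Differentiating the expansion of $\Phi$ gives
$$\sum_\omega\mu(\omega)\,\#\{l:\omega_l=j\}=E\Big|\frac{\partial\Phi}{\partial\zeta_j}\Big|^2=\frac1{(2\pi j)^2}. \tag{17}$$

Third, by (5), $M^\circ(x)/\sqrt2$ is the minimum of the series (12) with $\zeta_j$ replaced by $\cos(\pi jx)\zeta_j+i\sin(\pi jx)\zeta_j'$, where the $\zeta_j'$ are the coefficients of $T$. Mehler's formula yields
$$v(x):=E(M^\circ(x)-M^\circ(0))^2=4\sum_\omega\mu(\omega)\Big(1-\prod_l\cos(\pi\omega_lx)\Big). \tag{18}$$

Let $\Sigma=\sum_l\epsilon_l\omega_l$, with independent random signs $\epsilon_l$. The product in (18) equals $E\cos(\pi x\Sigma)$. A vector $(\omega_l)$ with zero sum is a non-negative combination of differences of two coordinate vectors, with total weight $\frac12\sum_l|\omega_l|$. Since $E|\epsilon_1-\epsilon_2|=1$, the triangle inequality and (16) give
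$$E|\Sigma|\le\tfrac12\sum_l|\omega_l|\qquad\text{whenever }\mu(\omega)>0. \tag{19}$$

For $K\ge1$ we have
$$\int_{1/K}^\infty\frac{1-\cos(\pi x\Sigma)}{x^2}\,dx\le\min\Big(\frac{\pi^2}2|\Sigma|,\ 2K\Big).$$
If all $|\omega_l|\le K$, use the first bound together with (19). Otherwise use the second, which is at most $2K\,\#\{l:|\omega_l|>K\}$. By (17) and (18),
$$\int_{1/K}^\infty\frac{v(x)}{x^2}\,dx\le\pi^2\sum_{0<|j|\le K}\frac{|j|}{(2\pi j)^2}+8K\sum_{|j|>K}\frac1{(2\pi j)^2}=\frac12\log K+O(1).$$
On the other hand, (13) and Fatou's lemma give $\liminf_{x\downarrow0}v(x)/x\ge\sigma^2$. So the integral is at least $(\sigma^2-o(1))\log K$. Letting $K\to\infty$ proves $\sigma^2\le1/2$. $\square$

*Proof of (iv).* Suppose that $\Lambda$ is a semimartingale on $[0,1]$. Its quadratic variation $[\Lambda]$ is a limit in probability of sums of squared increments. Hence $[\Lambda]$ has stationary increments, and $[\Lambda](x)/x=H\circ\theta_x$ almost surely, where $H=[\Lambda](1)$.

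Being monotone, $[\Lambda]$ is almost surely differentiable at some deterministic time, by Fubini's theorem. By stationarity, $[\Lambda](x)/x$ therefore converges almost surely as $x\downarrow0$. By (4), applied to bounded continuous functions of $H$, the limit is a constant $v$. Since $[\Lambda](x)/x\overset d=H$, we get $[\Lambda](x)=vx$ for all $x\le1$.

By Lévy's theorem, the local martingale part of $\Lambda$ is $\sqrt v$ times a Brownian motion. The finite variation part is almost surely differentiable at some deterministic time $s_0\in(0,1)$. Thus, as $x\downarrow0$,
$$\Lambda(1)\overset d=x^{-1/2}(\Lambda(s_0+x)-\Lambda(s_0))\Rightarrow N(0,v),$$
which contradicts (ii). $\square$
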